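\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Exponential counterexamples and lower bounds for the two-block\\ Gaussian product inequality and its trace-Wishart form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-block Gaussian product inequality, a special case of a conjecture of Genest and Ouimet on traces of Wishart matrices, is known to fail. This paper measures the failure. Let $n$ be the sum of the exponents of the squared variables and let $\Lambda = 2e^{-4\mathsf{G}/\pi} = 0.6230\ldots$, where $\mathsf{G}$ is Catalan's constant. Examples of rank two are given in which the ratio of the two sides is $O(\sqrt{n}\,\Lambda^n)$. Conversely, the ratio is at least $(1+2n/r)^{-r/2}\Lambda^n$ for covariance matrices of rank $r$. Hence $\Lambda$ is the exact base when $2 \le r = o(n)$, and the exact rate for unbalanced blocks is also found in that regime. For arbitrary rank, the ratio is at least $2^{-n}$, and at least $0.6035^n$ if all the exponents are at least one; the best base for arbitrary rank is left open. The bounds extend to traces of diagonal blocks of Wishart matrices with one degree of freedom.
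\end{abstract}

\begin{keyword}
Catalan's constant \sep Gaussian product inequality \sep Kronecker product \sep reverse H\"older inequality \sep subharmonic function \sep Wishart distribution
\MSC[2020]{Primary: 60E15; Secondary 26D05, 31A05, 62H10}
\end{keyword}

\end{frontmatter}

\section{Introduction\label{sec:1}}

Consider a centered real Gaussian vector $\bb{Z} = (Z_1,\ldots,Z_d)$, nonnegative exponents $\alpha_1,\ldots,\alpha_d$, and an integer $d_1 \in \{1,\ldots,d-1\}$. The two-block form of the Gaussian product inequality (GPI) is the assertion that
\begin{equation}
\label{eq:1}
\EE\left(\prod_{i=1}^d |Z_i|^{2\alpha_i}\right) \ge \EE\left(\prod_{i=1}^{d_1} |Z_i|^{2\alpha_i}\right) \EE\left(\prod_{i=d_1+1}^{d} |Z_i|^{2\alpha_i}\right).
\end{equation}
In their Conjecture~1, \citet{GO} proposed the same inequality with $Z_1^2,\ldots,Z_d^2$ replaced by the traces of the diagonal blocks of a Wishart matrix whose scale matrix is symmetric positive definite (SPD). For integer exponents, they recast it in terms of Kronecker products. One degree of freedom and blocks of size $1\times 1$ give back \eqref{eq:1}.

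Inequality~\eqref{eq:1} is true when $(|Z_1|,\ldots,|Z_d|)$ is multivariate totally positive of order~$2$ \citep{KR}, and also when the exponents are integers and the covariances are nonnegative \citep{ERR,RS}. \citet{BC} proved its analog for circular complex Gaussian vectors, which accounts for Wishart matrices with an even number of degrees of freedom. The version of \eqref{eq:1} whose right-hand side is factored into $d$ terms was recently established for all real Gaussian vectors by \citet{OG}. Both versions have been called the strong GPI, so that name is avoided here.

Inequality~\eqref{eq:1} itself, however, fails for $d=3$. \citet{LHS} gave a singular counterexample and \citet{ERR} a nonsingular one. Taking independent copies of either one makes the ratio of the two sides exponentially small in $n = \alpha_1+\cdots+\alpha_d$. The most that can be hoped for is therefore \eqref{eq:1} with a factor $c^n$ on the right, and the question is how large $c$ can be. This question does not appear to have been addressed before.

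It is shown here that $c$ cannot exceed
\[
\Lambda = 2e^{-4\mathsf{G}/\pi} = 0.6230\ldots,
\]
where $\mathsf{G}$ is Catalan's constant, and that $\Lambda$ is the exact base when the rank $r$ of the covariance matrix satisfies $2 \le r = o(n)$. For arbitrary rank, one can take $c = 1/2$, and $c = (1+\sqrt2)/4 = 0.6035\ldots$ if all the exponents are at least~$1$.

Notation is set in Section~\ref{sec:2}. The examples are constructed in Section~\ref{sec:3}, and the lower bound which matches them for small rank is derived in Section~\ref{sec:4} from a reverse H\"older inequality. Section~\ref{sec:5} deals with arbitrary rank and with traces of Wishart matrices. Related work and the remaining gap are discussed in Section~\ref{sec:6}.

\section{The splitting ratio and its rate function\label{sec:2}}

Factors with exponent zero can be deleted from \eqref{eq:1}, and both sides vanish if one of the remaining variables is identically zero. All exponents and variances are thus taken to be positive.

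\begin{definition}[Splitting ratio]
\label{def:1}
The splitting ratio $\rho$ is the left-hand side of \eqref{eq:1} divided by its right-hand side. The weights of the two blocks, the total weight, and the proportion of the split are, respectively,
\[
a = \sum_{i=1}^{d_1}\alpha_i, \quad b = \sum_{i=d_1+1}^{d}\alpha_i, \quad n = a+b, \quad \theta = b/n .
\]
\end{definition}

Throughout, $r$ denotes any integer at least as large as the rank of the covariance matrix of $\bb{Z}$. One can then write $Z_i = \bb{v}_i^{\top}\bb{N}$, where $\bb{N}$ is standard Gaussian in $\R^r$ and $\bb{v}_1,\ldots,\bb{v}_d \in \R^r\setminus\{\bb{0}\}$. For $\bb{w}\in\CC^r$, set
\[
F_1(\bb{w}) = \prod_{i=1}^{d_1}|\bb{v}_i^{\top}\bb{w}|^{2\alpha_i}, \quad
F_2(\bb{w}) = \prod_{i=d_1+1}^{d}|\bb{v}_i^{\top}\bb{w}|^{2\alpha_i}, \quad F = F_1F_2 .
\]
When the argument is omitted in an expectation, it is $\bb{N}$. In particular, $\rho = \EE(F)/\{\EE(F_1)\EE(F_2)\}$.

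For $\theta\in[0,1]$, let $h(\theta) = -\theta\ln\theta-(1-\theta)\ln(1-\theta)$ and define
\[
J(\theta) = 2\int_0^{\theta}\ln\cot\left(\frac{\pi s}{2}\right)\rd s, \quad
K(\theta) = J(\theta)-h(\theta) = \int_0^{\theta}\ln\left\{\frac{s}{1-s}\cot^2\left(\frac{\pi s}{2}\right)\right\}\rd s .
\]
The last integrand changes sign under $s\mapsto 1-s$. It is positive on $(0,1/2)$, because $\sin^2(\pi s/2)<s$ there by strict convexity. Given that $J(1/2) = 4\mathsf{G}/\pi$, one has, for every $\theta\in(0,1)$,
\begin{equation}
\label{eq:2}
\Lambda = e^{-K(1/2)} \le e^{-K(\theta)} < 1 .
\end{equation}

\section{Counterexamples of rank two to inequality~(1)\label{sec:3}}

The examples consist of $d$ equally spaced directions in the plane, divided into two arcs. Let $N_1$ and $N_2$ be independent standard Gaussian variables and, for $k\in\{1,\ldots,d\}$, put
\begin{equation}
\label{eq:3}
Z_k = 2(N_2\cos x_k-N_1\sin x_k), \quad x_k = (k-1/2)\pi/d .
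\end{equation}
This arrangement is borrowed from the work of \citet{Boyd92,Boyd94} on the supremum norms of the factors of a polynomial. With unit exponents and $d_1=d/2$, it gives $\rho = 3/4$ for $d=4$ and $\rho = 2/5$ for $d=6$.

\begin{theorem}
\label{thm:1}
Fix a real $\alpha>0$ and a rational $\theta\in(0,1)$. There is a constant $C = C(\alpha,\theta)$ such that, whenever $d_1=(1-\theta)d$ is an integer, the vector \eqref{eq:3} with exponents $\alpha_1=\cdots=\alpha_d=\alpha$ satisfies
\[
\rho \le C\sqrt{n}\,e^{-nK(\theta)}, \quad n=\alpha d .
\]
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Below, $C_1,C_2,C_3$ are positive constants depending only on $\alpha$ and $\theta$. In polar coordinates, $Z_k = 2R\sin(\Theta-x_k)$, where $\Theta$ is uniform and independent of $R$, and $\EE(R^{2s}) = 2^s\Gamma(s+1)$. Let $P_1(x)$ and $P_2(x)$ be the products of $2|\sin(x-x_k)|$ over $k\le d_1$ and over $k>d_1$, respectively. The numbers $e^{2\ii x_k}$ are the $d$th roots of $-1$, so $P_1(x)P_2(x) = |e^{2\ii dx}+1|\le 2$. Consequently,
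\begin{equation}
\label{eq:4}
\rho \le \frac{\Gamma(n+1)}{\Gamma(a+1)\Gamma(b+1)}\times\frac{4^{\alpha}}{\EE\{P_1(\Theta)^{2\alpha}\}\,\EE\{P_2(\Theta)^{2\alpha}\}} .
\end{equation}
By Stirling's formula, the first factor is at most $C_1n^{-1/2}e^{nh(\theta)}$.

For $k\le d_1$, the points $y_k = \pi(1-\theta)/2-x_k$ are the midpoints of the $d_1$ intervals of length $\pi/d$ which partition $[-\pi(1-\theta)/2,\pi(1-\theta)/2]$. For $|y|\le\pi\theta/4$, let
\[
g(y) = \ln P_1\left\{\frac{\pi}{2}+\frac{\pi(1-\theta)}{2}+y\right\} = \sum_{k=1}^{d_1}\ln\{2\cos(y+y_k)\} .
\]
The value of a concave function at the midpoint of an interval is at least its mean over that interval. Hence $g(0)\ge d\,m(1-\theta)$, where $m(x) = \int_0^x\ln\{2\cos(\pi s/2)\}\,\rd s$. Moreover, $g$ is even and $g''\ge-d/\sin^2(\pi\theta/4)$, so that $g(y)\ge g(0)-1/2$ whenever $|y|\le d^{-1/2}\sin(\pi\theta/4)$. The same reasoning applies to $P_2$ with $\theta$ and $1-\theta$ interchanged. Therefore,
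\[
\EE\{P_1(\Theta)^{2\alpha}\}\,\EE\{P_2(\Theta)^{2\alpha}\} \ge C_2\,n^{-1}e^{2n\{m(1-\theta)+m(\theta)\}} .
\]
As $m(1)=0$, one has $m(1-\theta) = -\int_0^{\theta}\ln\{2\sin(\pi s/2)\}\,\rd s$, and thus $2\{m(1-\theta)+m(\theta)\} = J(\theta)$. The second factor in \eqref{eq:4} is then at most $C_3\,n\,e^{-nJ(\theta)}$, and the result follows.
\end{proof}

\section{A reverse H\"older inequality and the exact rate for small rank\label{sec:4}}

H\"older's inequality bounds $\EE(F)$ from above by $\{\EE(F_1^{n/a})\}^{a/n}\{\EE(F_2^{n/b})\}^{b/n}$. The next result reverses this bound, with a constant which involves neither the dimension nor the rank.

\begin{theorem}
\label{thm:2}
For every centered Gaussian vector and all positive exponents, one has
\[
\EE(F) \ge e^{-nJ(\theta)}\,\{\EE(F_1^{n/a})\}^{a/n}\,\{\EE(F_2^{n/b})\}^{b/n} .
\]
\end{theorem}

The proof uses three averages over a half-circle, which will serve again in Section~\ref{sec:5}. Write $\Av$ for the mean with respect to $\varphi\in(0,\pi)$.

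\begin{lemma}
\label{lem:1}
Given $\tau\in(0,1)$ and $\varphi\in(0,\pi)$, let $t=\tan(\pi\tau/2)$, $\omega = te^{\ii\varphi}$, and
\[
D = |\omega+\ii|^2 = 1+t^2+2t\sin\varphi, \quad
Q = \frac1D\begin{pmatrix}1+t\sin\varphi & t\cos\varphi\\ t\cos\varphi & t^2+t\sin\varphi\end{pmatrix}.
\]
Then $\Av(Q) = \mathrm{diag}(1-\tau,\tau)$, $\Av(\ln D) = J(\tau)+2\tau\ln t$, and, for all $\bb{y},\bb{y}'\in\R^r$,
\begin{equation}
\label{eq:5}
\Av\{\ln F(\bb{y}+\omega\bb{y}')\} \ge \ln F_1(\bb{y})+\ln F_2(\bb{y}')+2b\ln t .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
The matrix $Q$ has trace $1$, and $Q_{12}$ changes sign under $\varphi\mapsto\pi-\varphi$. Furthermore, $Q_{22} = \mathrm{Re}\{\omega/(\omega+\ii)\} = \partial_{\varphi}\arg(\omega+\ii)$, whence
\[
\Av(Q_{22}) = \{\arg(\ii-t)-\arg(\ii+t)\}/\pi = (2/\pi)\arctan t = \tau .
\]
Next, $t\,\partial_t\ln D = 2Q_{22}$, so the derivative of $\Av(\ln D)$ with respect to $\tau$ is $2\tau\,\rd(\ln t)/\rd\tau$. The function $J(\tau)+2\tau\ln t$ has the same derivative, and both tend to $0$ with $\tau$. Finally, Jensen's formula gives $\Av(\ln|x+\omega x'|) = \ln\max(|x|,t|x'|)$ for all reals $x$ and $x'$. Apply it to each factor of $F$, and keep the first term of the maximum if $i\le d_1$ and the second one otherwise.
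\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Take $\tau=\theta$ in Lemma~\ref{lem:1}. Let $\varphi$ be uniform on $(0,\pi)$ and, given $\varphi$, let $S$ be a Cauchy variable with location $\mathrm{Re}\,\omega$ and scale $\mathrm{Im}\,\omega$. By the Poisson formula for the upper half-plane, one has, for all reals $x$ and $x'$,
\[
\EE(\ln|x+Sx'|\mid\varphi) = \ln|x+\omega x'|, \quad \EE\{\ln(1+S^2)\mid\varphi\} = \ln D, \quad \EE\left(\frac{S^2}{1+S^2}\,\Big|\,\varphi\right) = Q_{22} .
\]
Let $\mu$ be the law of the unit vector $\bb{u} = (1,S)/\sqrt{1+S^2}$. Given that $F$ is homogeneous of degree $2n$ and $b=n\theta$, Lemma~\ref{lem:1} yields $\int u_2^2\,\rd\mu=\theta$ and
\begin{equation}
\label{eq:6}
\int\ln F(u_1\bb{y}+u_2\bb{y}')\,\mu(\rd\bb{u}) \ge \ln F_1(\bb{y})+\ln F_2(\bb{y}')-nJ(\theta) .
\end{equation}

For a random vector $\bb{Y}$ in $\R^r$, let $H(\bb{Y})$ be the relative entropy of its law with respect to that of $\bb{N}$. Two classical facts are needed. The first is the Gibbs inequality $\ln\EE(F)\ge\EE\{\ln F(\bb{Y})\}-H(\bb{Y})$. The second is the Shannon--Stam inequality \citep{DCT,Stam}: if $\bb{Y}$ and $\bb{Y}'$ are independent and centered with finite relative entropies, and $u_1^2+u_2^2=1$, then
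\[
H(u_1\bb{Y}+u_2\bb{Y}') \le u_1^2H(\bb{Y})+u_2^2H(\bb{Y}') .
\]

Choose $\bb{Y}$ and $\bb{Y}'$ independent, with densities relative to the law of $\bb{N}$ proportional to $F_1^{n/a}$ and $F_2^{n/b}$. These vectors are symmetric, hence centered. For every unit vector $\bb{u}$, it follows that
\[
\ln\EE(F) \ge \EE\{\ln F(u_1\bb{Y}+u_2\bb{Y}')\}-u_1^2H(\bb{Y})-u_2^2H(\bb{Y}') .
\]
The variables $\bb{v}_i^{\top}(u_1\bb{Y}+u_2\bb{Y}')$ have densities and variances bounded uniformly in $\bb{u}$, so Fubini's theorem applies when this inequality is integrated with respect to $\mu$. In view of \eqref{eq:6}, the outcome is
\[
\ln\EE(F) \ge \big[\EE\{\ln F_1(\bb{Y})\}-(a/n)H(\bb{Y})\big]+\big[\EE\{\ln F_2(\bb{Y}')\}-(b/n)H(\bb{Y}')\big]-nJ(\theta) .
\]
By the choice of the densities, the two brackets equal $(a/n)\ln\EE(F_1^{n/a})$ and $(b/n)\ln\EE(F_2^{n/b})$.
\end{proof}

Theorems~\ref{thm:1} and~\ref{thm:2} together identify the exact rate when the rank is small compared to $n$.

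\begin{corollary}
\label{cor:1}
\begin{enumerate}[(a)]
\item For every covariance matrix of rank at most $r$ and all positive exponents,
\[
\rho \ge (1+2n/r)^{-r/2}\,e^{-nK(\theta)} \ge (1+2n/r)^{-r/2}\,\Lambda^n .
\]
\item Fix a real $\alpha>0$, a rational $\theta\in(0,1)$, and integers $r_d\ge2$ with $r_d/d\to0$. When $d_1=(1-\theta)d$ is an integer, let $c_d$ be the infimum of $\rho$ over the covariance matrices of rank at most $r_d$, all exponents being equal to $\alpha$. Then $(\ln c_d)/(\alpha d)\to-K(\theta)$ as $d\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
The norm $R=\|\bb{N}\|$ is independent of $\bb{N}/R$. Applying Jensen's inequality to the angular part, one finds $\{\EE(F_1^{n/a})\}^{a/n}\ge\{\EE(R^{2n})\}^{a/n}\,\EE(F_1)/\EE(R^{2a})$, and similarly for $F_2$. With $s=r/2$, Theorem~\ref{thm:2} and the bound $(\ln\Gamma)''(x)\ge1/x$ then give
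\[
\ln\rho+nJ(\theta) \ge \ln\frac{\Gamma(n+s)\Gamma(s)}{\Gamma(a+s)\Gamma(b+s)} \ge \int_0^a\int_0^b\frac{\rd y\,\rd x}{s+x+y} .
\]
If $s$ is replaced by $0$, the last integral becomes $nh(\theta)$. As the rectangle of integration lies in the triangle $x+y\le n$, this replacement increases the integral by at most
\[
\int_0^n\left(\frac1z-\frac{1}{s+z}\right)z\,\rd z = s\ln(1+n/s) .
\]
Together with \eqref{eq:2}, this proves (a). Statement (b) follows from (a) and Theorem~\ref{thm:1}, because $r\ln(1+2n/r)=o(n)$ when $r=o(n)$.
\end{proof}

The function $J$ in Theorem~\ref{thm:2} cannot be lowered at any rational $\theta\in(0,1)$. Otherwise, the proof of Corollary~\ref{cor:1} with $r=2$ would contradict Theorem~\ref{thm:1}.

\section{Lower bounds for arbitrary rank and for traces of Wishart matrices\label{sec:5}}

Corollary~\ref{cor:1} loses an exponential factor when the rank is comparable to $n$. The first two bounds below do not involve the rank at all. In the third, each unit of rank costs only a fixed factor.

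\begin{theorem}
\label{thm:3}
The following statements hold for every centered Gaussian vector.
\begin{enumerate}[(a)]
\item For all positive exponents, $\rho\ge2^{-n}$.
\item If $\alpha_1,\ldots,\alpha_d\in[1,\infty)$, then
\[
\rho \ge \max\left\{\left(\frac{1+\sqrt2}{4}\right)^{n},\ \frac{a^ab^b}{n^n}\right\}.
\]
\item If $\alpha_1,\ldots,\alpha_d\in[1,\infty)$, the rank is at most $r$, and $\tau=(b+r/4)/(n+r/2)$, then
\[
\rho \ge e^{-(n+r/2)K(\tau)} \ge \Lambda^{n+r/2} .
\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) rest on a maximum principle for complex Gaussian vectors which need not be circular. The law of a centered Gaussian vector $\bb{V}$ in $\CC^m\simeq\R^{2m}$ is determined by its covariance $\EE(\bb{V}\bb{V}^*)$ and its pseudo-covariance $\EE(\bb{V}\bb{V}^{\top})$. When the covariance is $\mathrm{I}_m$, the possible pseudo-covariances are exactly the complex symmetric matrices of operator norm at most $1$.

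\begin{lemma}
\label{lem:2}
Let $U$ and $\bb{b}_1,\ldots,\bb{b}_d$ be holomorphic near the closed unit disk, with values in the complex symmetric $m\times m$ matrices and in $\CC^m\setminus\{\bb{0}\}$, respectively. Assume that $\|U(\zeta)\|\le1$ for $|\zeta|\le1$, and let $\bb{V}_{\zeta}$ be centered Gaussian with covariance $\mathrm{I}_m$ and pseudo-covariance $U(\zeta)$. If $\alpha_1,\ldots,\alpha_d\in[1,\infty)$, then the maximum of
\[
\Psi(\zeta) = \EE\left\{\prod_{i=1}^d|\bb{b}_i(\zeta)^{\top}\bb{V}_{\zeta}|^{2\alpha_i}\right\}
\]
over the closed unit disk is attained on the unit circle.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
Absolute Gaussian moments are continuous in the real covariance matrix and in the exponents. It is thus enough to prove that $\Psi$ is subharmonic when $\|U\|<1$ on the closed disk and every $\alpha_i>1$. The laws of the vectors $\bb{V}_{\zeta}$ then form a compact family of nondegenerate Gaussian laws.

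Let $\Phi(\zeta,\bb{w})$ be smooth, with derivatives of polynomial growth in $\bb{w}$. In the coordinates $(\bb{w},\overline{\bb{w}})$, the second moments of $\bb{V}_{\zeta}$ are $U$, $\mathrm{I}_m$ and $\overline{U}$, and the last two are annihilated by $\partial_{\zeta}$. The heat equation for Gaussian densities therefore gives
\[
\partial_{\zeta}\,\EE\{\Phi(\zeta,\bb{V}_{\zeta})\} = \EE\{(\mathcal{D}\Phi)(\zeta,\bb{V}_{\zeta})\}, \quad
\mathcal{D} = \partial_{\zeta}+\frac12\sum_{j,k=1}^mU'_{jk}(\zeta)\,\partial_{w_j}\partial_{w_k},
\]
where all derivatives are Wirtinger derivatives. The same identity holds for $\partial_{\bar\zeta}$ and the conjugate operator $\overline{\mathcal{D}}$. Set $\ell_i=\bb{b}_i(\zeta)^{\top}\bb{w}$, $\Phi_{\varepsilon}=\prod_i(|\ell_i|^2+\varepsilon)^{\alpha_i}$ and $\Psi_{\varepsilon}(\zeta)=\EE\{\Phi_{\varepsilon}(\zeta,\bb{V}_{\zeta})\}$. For $\varepsilon\in(0,1)$, one gets
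\[
\partial_{\bar\zeta}\partial_{\zeta}\Psi_{\varepsilon}(\zeta) = \EE\{(\overline{\mathcal{D}}\mathcal{D}\Phi_{\varepsilon})(\zeta,\bb{V}_{\zeta})\} .
\]

The derivatives of order $k$ of $z\mapsto(|z|^2+\varepsilon)^{\alpha_i}$ are $O\{(|z|^2+\varepsilon)^{\alpha_i-k/2}\}$, uniformly in $\varepsilon$. The operator $\overline{\mathcal{D}}\mathcal{D}$ has order at most four, so in each term of its Leibniz expansion at most one factor is differentiated more than twice. Hence
\[
|\overline{\mathcal{D}}\mathcal{D}\Phi_{\varepsilon}| \le C(1+\|\bb{w}\|)^{C}\left(1+\sum_{i=1}^d|\ell_i|^{-\delta}\right), \quad \delta=\max\Big(0,\,4-2\min_i\alpha_i\Big)<2,
\]
with $C$ independent of $\varepsilon$ and $\zeta$. Because $|z|^{-\delta}$ is locally integrable on $\CC$, the expectation of this bound is finite, uniformly in $\zeta$.

Near any point at which no $\ell_i$ vanishes, $\Phi_0=|f|^2$ for a branch $f=\prod_i\ell_i^{\alpha_i}$ which is holomorphic in $(\zeta,\bb{w})$. There, $\overline{\mathcal{D}}\mathcal{D}\Phi_{\varepsilon}\to\overline{\mathcal{D}}\mathcal{D}|f|^2=|\mathcal{D}f|^2\ge0$ as $\varepsilon\to0$. By dominated convergence, $\partial_{\bar\zeta}\partial_{\zeta}\Psi_{\varepsilon}$ converges boundedly to a nonnegative function. Since $\Psi_{\varepsilon}\to\Psi$ uniformly, $\Psi$ is subharmonic.
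\end{proof}

One case of Lemma~\ref{lem:2} will be used twice. Take $m=r$, $U(\zeta)=\zeta\,\mathrm{I}_r$ and $\bb{b}_i=\bb{v}_i$, so that $\bb{V}_{\zeta}$ has the law of $\zeta^{1/2}\bb{N}$ when $|\zeta|=1$. By homogeneity, if all the exponents are at least $1$ and $\bb{Y}$ is a centered Gaussian vector in $\CC^r$ with independent and identically distributed (iid) coordinates, then
\begin{equation}
\label{eq:7}
\EE\{F(\bb{Y})\} \le \{\EE(|Y_1|^2)\}^{n}\,\EE(F) .
\end{equation}
For circular $\bb{Y}$ and integer exponents, \eqref{eq:7} is the comparison of a permanent with a hafnian due to \citet{Frenkel}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
To prove (a), let $\bb{N}'$ be an independent copy of $\bb{N}$ and put $\bb{N}_{\varphi}=\bb{N}\cos\varphi+\bb{N}'\sin\varphi$. For all reals $x$ and $x'$, one has $\Av(\ln|x\cos\varphi+x'\sin\varphi|)=\ln(|x+\ii x'|/2)$. Thus
\[
F(\bb{N}+\ii\bb{N}')^2 = 16^n\exp\big[\Av\ln\{F(\bb{N}_{\varphi})F(\bb{N}_{\varphi+\pi/2})\}\big] \le 16^n\Av\{F(\bb{N}_{\varphi})F(\bb{N}_{\varphi+\pi/2})\} .
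\]
The vectors $\bb{N}_{\varphi}$ and $\bb{N}_{\varphi+\pi/2}$ are independent and standard, so the right-hand side has mean $16^n\{\EE(F)\}^2$. Theorem~3 of \citet{BC} states that \eqref{eq:1} holds, for all nonnegative exponents, for every complex linear image of a standard circular Gaussian vector. Combining it with $|x+\ii x'|^4\ge4x^2x'^2$, one obtains
\[
\EE\{F(\bb{N}+\ii\bb{N}')^2\} \ge \EE\{F_1(\bb{N}+\ii\bb{N}')^2\}\,\EE\{F_2(\bb{N}+\ii\bb{N}')^2\} \ge 4^n\{\EE(F_1)\EE(F_2)\}^2 .
\]
Hence $\rho^2\ge4^{-n}$.

For (b), the idea is to build a holomorphic family in which the two blocks are independent at the center of the disk and are evaluated at the same vector on its boundary. Choose $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2<\pi/2$, write $c_k=\cos\gamma_k$ and $s_k=\sin\gamma_k$, and let
\[
M(\zeta)=\begin{pmatrix}c_1&s_1\zeta\\ s_2\zeta&c_2\end{pmatrix}, \quad
T(\zeta)=\begin{pmatrix}c_1s_2+s_1c_2\zeta^2&\zeta\\ \zeta&s_1c_2+c_1s_2\zeta^2\end{pmatrix}.
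\]
As $c_1c_2>s_1s_2$, the matrix $M$ is invertible near the closed unit disk, and $U_0=M^{-1}T(M^{-1})^{\top}$ is holomorphic there.

Suppose that $|\zeta|=1$. Since $|T_{11}|\le\sin(\gamma_1+\gamma_2)\le1$, there is a centered complex Gaussian variable $w$ with $\EE(|w|^2)=1$ and $\EE(w^2)=T_{11}$. For $w'=\zeta\overline{w}$, one finds
\[
\EE(ww')=\zeta, \quad \EE(w'^2)=\zeta^2\,\overline{T_{11}}=T_{22}, \quad \EE(w\overline{w'})=c_1s_2\bar\zeta+s_1c_2\zeta=(MM^*)_{12} .
\]
The pair $(w,w')$ thus has covariance $MM^*$ and pseudo-covariance $T$. Its image under $M^{-1}$ has covariance $\mathrm{I}_2$ and pseudo-covariance $U_0$. Consequently, $\|U_0\|\le1$ on the circle, and hence on the disk.

For $|\zeta|\le1$, let $(\bb{Y},\bb{Y}')\in\CC^r\times\CC^r$ have iid centered Gaussian coordinate pairs with covariance $MM^*$ and pseudo-covariance $T$. It is the image under $M\otimes\mathrm{I}_r$ of the vector $\bb{V}_{\zeta}$ associated with $U=U_0\otimes\mathrm{I}_r$. Lemma~\ref{lem:2} therefore applies to $\Psi(\zeta)=\EE\{F_1(\bb{Y})F_2(\bb{Y}')\}$.

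If $|\zeta|=1$, then $\bb{Y}'=\zeta\overline{\bb{Y}}$ almost surely, and $F_2(\bb{Y}')=F_2(\bb{Y})$ because the vectors $\bb{v}_i$ are real. Thus $\Psi(\zeta)\le\EE(F)$ by \eqref{eq:7}. If $\zeta=0$, then $MM^*$ and $T$ are diagonal, so $\bb{Y}$ and $\bb{Y}'$ are independent. The real parts of their coordinates have variances $c_1(c_1+s_2)/2$ and $c_2(c_2+s_1)/2$, respectively. Given that $F_k(\bb{w})\ge F_k(\mathrm{Re}\,\bb{w})$, it follows that
\[
\EE(F) \ge \Psi(0) \ge \left\{\frac{c_1(c_1+s_2)}{2}\right\}^{a}\left\{\frac{c_2(c_2+s_1)}{2}\right\}^{b}\,\EE(F_1)\,\EE(F_2) .
\]
Taking $\gamma_1=\gamma_2=\pi/8$ gives the first bound in (b). Taking $s_1^2=b/n$ and letting $\gamma_2$ increase to $\pi/2-\gamma_1$ gives the second.

Turning to (c), use the notation of Lemma~\ref{lem:1} with the stated value of $\tau$. For $\bb{y},\bb{y}'\in\R^r$, let
\[
g_{\varphi}(\bb{y},\bb{y}') = (2\pi)^{-r}F(\bb{y}+\omega\bb{y}')\exp\left\{-\tfrac12\left(Q_{11}\|\bb{y}\|^2+2Q_{12}\,\bb{y}^{\top}\bb{y}'+Q_{22}\|\bb{y}'\|^2\right)\right\}.
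\]
A direct calculation shows that
\[
\det Q=\frac{t\sin\varphi}{D}, \quad Q^{-1}=\frac{1}{t\sin\varphi}\begin{pmatrix}t^2+t\sin\varphi&-t\cos\varphi\\-t\cos\varphi&1+t\sin\varphi\end{pmatrix}.
\]
In particular, a centered real Gaussian pair $(y,y')$ with covariance matrix $Q^{-1}$ satisfies $\EE(|y+\omega y'|^2)=D$. By \eqref{eq:7}, the integral of $g_{\varphi}$ over $\R^{2r}$ is at most
\[
L_{\varphi}=(t\sin\varphi)^{-r/2}D^{n+r/2}\,\EE(F) .
\]
Integrating the inequality $\exp\{\Av\ln(g_{\varphi}/L_{\varphi})\}\le\Av(g_{\varphi}/L_{\varphi})$ then yields $\int\exp(\Av\ln g_{\varphi})\le\exp(\Av\ln L_{\varphi})$. By Lemma~\ref{lem:1} and the identity $\Av(\ln\sin\varphi)=-\ln2$, this implies
\[
\frac{t^{2b}\,\EE(F_1)\,\EE(F_2)}{(1-\tau)^{a+r/2}\,\tau^{b+r/2}} \le (2/t)^{r/2}\,\big\{t^{2\tau}e^{J(\tau)}\big\}^{n+r/2}\,\EE(F) .
\]
The choice of $\tau$ makes the powers of $t$ cancel, leaving $\rho\ge\{4\tau(1-\tau)\}^{-r/4}e^{-(n+r/2)K(\tau)}$. The first factor is at least $1$, and \eqref{eq:2} completes the proof.
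\end{proof}

When the weight of one block stays fixed, the failure of \eqref{eq:1} is polynomial, and Theorem~\ref{thm:3}~(b) gives its exact order with no condition on the rank.

\begin{corollary}
\label{cor:2}
Fix a real $b\ge1$. Let $c(a,b)$ be the infimum of $\rho$ over all dimensions, all covariance matrices, and all exponents in $[1,\infty)$ with block weights $a$ and $b$. Then $a^b\,c(a,b)$ stays between two positive constants as $a\to\infty$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
The lower bound follows from $a^ab^b/n^n\ge\{b/(en)\}^b$. For the upper bound, let $a\ge b+1$ and use the vector \eqref{eq:3} with $d_1=d-1=\lfloor a/(b+1)\rfloor$. Take $\alpha_d=b$, and let the other exponents equal $\alpha=a/d_1\in[b+1,2b+2]$.

In the notation of the proof of Theorem~\ref{thm:1}, $P_2(x_d+x)=2|\sin x|$ and $P_1(x_d+x)=|\sin(dx)/\sin x|$. The latter is at most $\min\{d,\pi/(2|x|)\}$ for $|x|\le\pi/2$, and at least $2d/\pi$ for $|x|\le\pi/(2d)$. Hence $\EE\{P_1(\Theta)^{2\alpha}P_2(\Theta)^{2b}\}=O(d^{2\alpha-2b-1})$, while $\EE\{P_1(\Theta)^{2\alpha}\}$ is at least a positive multiple of $d^{2\alpha-1}$, with constants depending only on $b$. The angular part of $\rho$ is thus $O(a^{-2b})$. Its radial part is $\Gamma(n+1)/\{\Gamma(a+1)\Gamma(b+1)\}=O(a^b)$.
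\end{proof}

The results now carry over to Conjecture~1 of \citet{GO} with one degree of freedom and blocks of any size.

\begin{corollary}
\label{cor:3}
Let $W\sim\mathrm{Wishart}_p(1,\Sigma/2)$ have diagonal blocks $W_{11},\ldots,W_{dd}$, none of which is identically zero. Let $\rho_W$ be the splitting ratio with $\tr(W_{ii})$ in place of $Z_i^2$.
\begin{enumerate}[(a)]
\item The bounds of Corollary~\ref{cor:1}~(a) and Theorem~\ref{thm:3} hold for $\rho_W$, under the same conditions on the exponents, with $r=\min\{d,\mathrm{rank}(\Sigma)\}$.
\item For $\alpha$, $\theta$, $d$ and $C$ as in Theorem~\ref{thm:1} and any block sizes, there is an SPD matrix $\Sigma$ such that $\rho_W\le2C\sqrt n\,e^{-nK(\theta)}$.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:3}]
Write $W=\bb{\xi}\bb{\xi}^{\top}$ with $\bb{\xi}=(\bb{\xi}_1,\ldots,\bb{\xi}_d)$ centered Gaussian, so that $\tr(W_{ii})=\|\bb{\xi}_i\|^2$. Let $\bb{e}_1,\ldots,\bb{e}_d$ be uniform on the corresponding unit spheres, independent of each other and of $\bb{\xi}$. Up to a constant which cancels in $\rho_W$, $\|\bb{\xi}_i\|^{2\alpha_i}$ is the mean of $|\bb{e}_i^{\top}\bb{\xi}_i|^{2\alpha_i}$ with respect to $\bb{e}_i$. Given $\bb{e}_1,\ldots,\bb{e}_d$, the variables $Z_i=\bb{e}_i^{\top}\bb{\xi}_i$ form a Gaussian vector of rank at most $r$. Apply each bound conditionally, in the form $\EE(F)\ge c\,\EE(F_1)\EE(F_2)$, and take expectations. The two factors on the right involve disjoint sets of the vectors $\bb{e}_i$, which proves (a).

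For (b), let the first coordinate of $\bb{\xi}_i$ be the variable $Z_i$ of \eqref{eq:3} and let the others be zero. Then add a small multiple of $\mathrm{I}_p$ to $\Sigma$ and use the continuity of the moments.
\end{proof}

In particular, consider the Kronecker product form of the conjecture with a correction factor, namely
\[
\tr\left[\EE\left(\otimes_{i=1}^dW_{ii}^{\otimes n_i}\right)-c^{\,n_1+\cdots+n_d}\;\EE\left(\otimes_{i=1}^{d_1}W_{ii}^{\otimes n_i}\right)\otimes\EE\left(\otimes_{i=d_1+1}^{d}W_{ii}^{\otimes n_i}\right)\right]\ge0 .
\]
With one degree of freedom and $c=(1+\sqrt2)/4$, this holds for every $d$, every $\Sigma$ and all nonnegative integers $n_1,\ldots,n_d$. For each $c>\Lambda$, it fails for some $d$ and some SPD matrix $\Sigma$, even with $n_1=\cdots=n_d=1$.

\section{Closing comments\label{sec:6}}

The closest antecedents of these results concern supremum norms. \citet{Boyd92,Boyd94} showed that $e^{2\mathsf{G}/\pi}=1.7916\ldots$ is the best base for bounding the product of the supremum norms of two polynomials on the unit circle by the norm of their product. The device behind \eqref{eq:6}, in which the logarithm of a maximum is written as a logarithmic potential, was used by \citet{Pritsker} to extend this to other compact sets. For polynomials on Banach spaces, see \citet{BST}. Theorem~\ref{thm:2} is an integral counterpart of Boyd's inequality which is valid in every dimension. The passage from $J$ to $K$ reflects the radial part of the Gaussian law, which works in favor of \eqref{eq:1}. The use of complex derivatives in Lemma~\ref{lem:2} is in the spirit of \citet{BC}, and the passage from the center of a disk to its boundary is modeled on complex interpolation.

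The best base for arbitrary rank has not been determined here. It lies in $[1/2,\Lambda]$ for general exponents and in $[(1+\sqrt2)/4,\Lambda]$ for exponents in $[1,\infty)$. The gap closes as the exponents grow. Indeed, for a common exponent $\alpha\ge1$ and $d_1=d/2$, Theorems~\ref{thm:1} and~\ref{thm:3}~(c) place the infimum of $\rho$ over all covariance matrices between $\Lambda^{(\alpha+1/2)d}$ and $C\sqrt{\alpha d}\,\Lambda^{\alpha d}$.

It is natural to ask whether $\rho\ge e^{-nK(\theta)}$ always holds. Because $\rho$ is multiplicative over independent copies, it would suffice to prove this up to a factor $e^{-o(n)}$ which does not depend on the rank.

\end{document}
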